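\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[vlined,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Iset}{\mathcal{I}_{\mathrm{set}}}
\newcommand{\Ifree}{\mathcal{I}_{\mathrm{free}}}
\newcommand{\cut}[1]{\langle #1\rangle}

\title{The Sample Cost of Using Few Intervention Targets\\ in Confounded Additive Noise Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In additive noise models (ANMs) with Gaussian confounding, a few intervention target sets identify the average causal effects (ACEs) of all subsets of $n$ treatments. This paper studies what such designs cost in samples. We assume continuous mechanisms, a known causal order, a noise covariance bounded below, and bounded second moments. In this class, $\lceil\log_2 n\rceil+2$ target sets identify every ACE. Yet for every fixed family of $m\le cn/\log n$ target sets, we construct two models that differ by a constant in the ACE of a \emph{single} treatment, while their distributions are within $e^{-cn/m}$ in total variation on every set in the family, at every dose. A block design matches this exponent. For $2\log_2n+8\le m\le cn/\log n$, it estimates all single-treatment ACEs to constant accuracy over any finite class $\F$ of such models from $e^{O(n/m)}\log|\F|$ samples. Thus, for classes of polynomial description length, the worst-case number of fixed target sets needed at polynomial sample size is $\Theta(n/\log n)$. We prove the same lower bound for randomly drawn targets, in a larger model class, and for adaptively chosen targets, when ACEs of $n-1$ treatments are requested. It follows that, at polynomial sample size, the bound of $O(d_{max}\log^3 n)$ interventions due to Elahi, Ghasemi and Kocaoglu can be improved by at most logarithmic factors.
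\end{abstract}

\section{Introduction}

An experimenter who studies many treatments has two budgets. One limits the number of different experiments that can be set up, since every new set of intervened variables needs its own protocol. The other limits the number of units that can be measured. Identifiability results minimize the first budget and treat the second as infinite.

Confounded additive noise models (ANMs) allow large savings in the first budget. \citet{elahi} show that the average causal effects (ACEs) of all $2^n$ subsets of $n$ treatments are identified from at most $n+1$ target sets. They also show that $O(d_{max}\log^3n)$ random target sets suffice with high probability, where $d_{max}$ is the largest degree of the causal graph. Their designs intervene on all parents of each variable at once, which accounts for the factor $d_{max}$. One may hope to remove this factor. Linear models need only $O(\log n)$ target sets at any degree \citep{hyttinen12,hyttinen13}, and the proof in \citet{elahi} that their condition is necessary uses mechanisms that differ at a single point.

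In this work, we show that for regular models the factor can be removed for identification but not for estimation. The obstruction already appears for the $n$ single-treatment ACEs, which could be estimated from observational data if there were no confounding. Our contributions follow. The class $\mathcal C_K$ consists of Gaussian ANMs with continuous mechanisms, a known order, noise covariance $\Sigma\succeq I$ and second moments bounded by a constant $K$.

\begin{itemize}
\item For every fixed family of $m\le cn/\log n$ target sets, we construct two models in $\mathcal C_K$ that disagree on a single-treatment ACE and take $e^{\Omega(n/m)}$ samples to tell apart. The doses may be arbitrary and chosen adaptively (Theorem~\ref{th:fixed}).
\item We extend the bound to randomly drawn targets, in a class that allows $O(\log n)$ variances and one mechanism that is large away from typical observations (Theorem~\ref{th:random}). For adaptively chosen targets, we prove it for ACEs of $n-1$ treatments (Theorem~\ref{th:adaptive}). Hence estimating all ACEs from $N$ samples takes $\Omega(d_{max}/\log(d_{max}N))$ target sets in the worst case.
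\item We give a design with $n/k+O(\log k)$ target sets, for $2\le k\le n$. It estimates all single-treatment ACEs to constant accuracy over any finite $\F\subseteq\mathcal C_K$ from $e^{O(k)}n^{O(1)}\log|\F|$ samples (Theorem~\ref{th:upper}). The exponent $n/m$ is therefore optimal up to a constant factor when $2\log_2n+8\le m\le cn/\log n$.
\end{itemize}

\section{Related Work}

For ANMs with correlated Gaussian noise, \citet{saengkyongam} identify the joint effect of all treatments from observational data and the $n$ single-variable interventions. \citet{jeunen} study the opposite direction, from joint interventions to single effects. The paper \citet{elahi}, which is the closest to ours, allows an arbitrary acyclic graph among the treatments and adapts the randomized design of \citet{kocaoglu}. The guarantees in these papers concern exact distributions. In a related additive model, \citet{kekic} observe in simulations that indirect identification needs much more data than a direct experiment.

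For linear models with latent variables, \citet{hyttinen12} show that it suffices to have, for each ordered pair of variables, an experiment that sets the first and leaves the second free. Separating systems achieve this with $O(\log n)$ experiments \citep{hyttinen13}. Our upper bound uses this idea within blocks. It combines it with the control function idea of conditioning on earlier residuals \citep{newey}.

Finite-sample guarantees with logarithmically many experiments are known in other settings. \citet{lee} obtain them for linear causal representations. \citet{acharya} obtain them for discrete networks with bounded in-degree and bounded confounded components, by leaving small sets of variables free and setting their parents. They also prove a lower bound on the number of interventions, which holds even with infinitely many samples. Our lower bounds apply to designs that do identify the model.

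The gap between identification and estimation is discussed by \citet{maclaren}. \citet{schulman} construct discrete models in which identification from observational data is extremely ill-conditioned, and \citet{damour} show how restrictive overlap assumptions become in high dimension. Our Theorem~\ref{th:adaptive} is a simple failure of overlap. Theorems~\ref{th:fixed} and~\ref{th:random} need a different construction, because there the queried distribution overlaps well with the observational one. We are not aware of an earlier tradeoff between the number of target sets and the number of samples for confounded ANMs.

\section{Background}

There are $n\ge2$ treatments $X_1,\dots,X_n$, listed in a known causal order, and an outcome $Y=X_{n+1}$. A confounded ANM $\M=(f,\Sigma)$ has structural equations
\begin{equation}
X_i:=f_i(X_1,\dots,X_{i-1})+U_i\quad(1\le i\le n+1),\qquad U\sim\mathcal N(0,\Sigma).
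\end{equation}
The noise means are absorbed into the mechanisms $f_i$, which are always continuous. A mechanism may ignore some of its arguments. Knowing the order can only help an algorithm, so our lower bounds also hold when it is unknown.

A \emph{target set} is a set $S\subseteq[n]$, and a \emph{dose} is a vector $s\in\R^S$. Variables outside $S$ are \emph{free}. We write $P_{S,s}$ for the joint law of $(X_1,\dots,X_{n+1})$ under $do(X_S=s)$. As in \citet{elahi}, a target set counts as one intervention however many doses are used with it. A \emph{design} is a family $\I$ of target sets. It always contains $\emptyset$, which gives observational data.

The ACE of $W\subseteq[n]$ is the function $\mu_W(w)=\E[Y\mid do(X_W=w)]$. We measure errors in the norm $\|h\|=\E|h(w)|$, with $w$ uniform on $[-1,1]^W$. We write $Q_W$ for the joint law of all variables under such a uniform dose, $\TV$ for total variation distance, and $|\cdot|$ for the Euclidean norm of a vector.

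\begin{definition}
The class $\mathcal C_K$ consists of the models with $\Sigma\succeq I$, $\Sigma_{ii}\le K$ and $\E_{P_{S,s}}[f_i^2]\le K$, for all $i\le n+1$, all $S$ and all $s\in[-1,1]^S$. The subclass $\mathcal B_K$ consists of the models with $I\preceq\Sigma\preceq KI$ and $f_i^2\le K$ everywhere.
\end{definition}

Throughout, $K$ is any sufficiently large constant and $c=10^{-6}$. The letter $C$ denotes constants that depend only on $K$ and may change from line to line. We make no attempt to optimize constants.

\section{Estimability of Causal Effects for Additive Noise Models}

\begin{definition}
An \textbf{$(m,N)$-algorithm} draws $N$ samples one at a time, using at most $m$ distinct target sets. For each sample it chooses $(S,s)$, possibly depending on earlier samples, and receives a draw from $P_{S,s}$. Its targets are \textbf{fixed} if they belong to a design of size at most $m$ specified in advance. They are \textbf{random} if that design is drawn at random before any data are seen, and \textbf{adaptive} in general. The algorithm \textbf{estimates} a collection of ACEs to accuracy $\epsilon$ on a class of models if, for each model in the class, with probability at least $3/4$ its outputs satisfy $\|\hat\mu_W-\mu_W\|\le\epsilon$ for all $W$ in the collection.
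\end{definition}

We begin with the two small models in Table~\ref{tab}. In both, $X_2=U_2+\sigma U_1/2$ is independent of $X_1$ and has variance $3/2$, so the observational distributions agree. The models also agree whenever $X_2$ is set. Under $do(X_1=w)$, their ACEs are $\pm\theta(w)$, where
\begin{equation}\label{eq:theta}
\theta(w)=10e^{-1}\sin(w/2),\qquad \|\theta\|>0.9 .
\end{equation}

\begin{table}[h]
\centering
\caption{Two SCMs $\M_\sigma$, for $\sigma\in\{+1,-1\}$.}\label{tab}
\begin{tabular}{ll}
\toprule
Structural equations & Noise covariance\\
\midrule
$\begin{aligned}X_1&=U_1\\ X_2&=\tfrac{\sigma}{2}X_1+U_2\\ Y&=10\sin X_2+U_Y\end{aligned}$ &
$\begin{bmatrix}2&-\sigma&0\\-\sigma&2&0\\0&0&1\end{bmatrix}$\\
\bottomrule
\end{tabular}
\end{table}

An experiment reveals $\sigma$ only if it sets $X_1$ and leaves $X_2$ free. Suppose that the term $\sigma X_1/2$ were switched off during such experiments. Then $X_2$ would be $\mathcal N(0,2)$ in both models, and $\sigma$ would stay hidden. Now place the pair among $n$ treatments. A small design has to test many pairs in each experiment, and this leaves traces in the other treatments. We show that a mechanism can use these traces to switch the term off, however the doses are chosen.

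\subsection{A Lower Bound for Every Fixed Design}

\begin{theorem}[Fixed targets]\label{th:fixed}
Let $\I$ be a design with at most $m\le cn/\log n$ target sets. There are models $\M_+,\M_-\in\mathcal C_K$ and a treatment $a$ such that
\[
\|\mu^+_{\{a\}}-\mu^-_{\{a\}}\|>1.7
\qquad\text{and}\qquad
\TV(P^+_{S,s},P^-_{S,s})\le e^{-cn/m}\quad\text{for all }S\in\I,\ s\in\R^S .
\]
No algorithm with targets in $\I$ and $N\le e^{cn/m}$ samples estimates $\mu_{\{a\}}$ to accuracy $1/2$ on $\{\M_+,\M_-\}$.
\end{theorem}

We outline the argument here. Complete proofs of all results are in the supplementary material. Let $k$ be a small multiple of $n/m$. A spanning tree argument finds consecutive treatments $a$ and $b=a+1$ with two properties. Every experiment that leaves $b$ free also leaves $\Omega(k)$ treatments before $a$ free. Any two experiments that disagree on whether to set $a$ also disagree on $\Omega(k)$ treatments before $a$.

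We place the pair of Table~\ref{tab} at $(a,b)$. The main difficulty is that the experimenter knows both models and can choose doses that imitate free variables. We therefore make the earlier treatments check one another in two ways. Some are noisy measurements of a common hidden vector in $\R^k$. Others respond to the fresh noise of their predecessors. A dose is chosen before either source of randomness is drawn, so it passes such a check with probability at most $e^{-k}$. The first check separates two experiments that have many free variables in common, and the second separates two experiments that have few.

The resulting mechanisms are built from polynomially many linear maps, products, trigonometric functions, maxima and minima. Since there are only two candidates, the bound is unrelated to the cost of nonparametric regression.

\subsection{Lower Bounds for Randomized and Adaptive Algorithms}

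The models in Theorem~\ref{th:fixed} depend on the design, whereas \citet{elahi} draw their design at random. To cover random designs, we add up the switches for many designs with random coefficients. This takes us outside $\mathcal C_K$.

\begin{theorem}[Random targets]\label{th:random}
Let $m\le cn/\log n$ and $N\le e^{cn/m}$. For every $(m,N)$-algorithm with random targets, there is a model on which it fails to estimate the single-treatment ACEs to accuracy $1/2$. This model has $\Sigma\succeq I$ and $\Sigma_{ii}\le K\log n$. It has $f_i^2\le K\log n$ for all $i$ except one index $b$, and $|f_b(X)|\le|X_{b-1}|$ with observational probability at least $1-e^{-cn/m}$.
\end{theorem}

For ACEs of large sets, a much simpler construction handles all algorithms.

\begin{theorem}[Adaptive targets]\label{th:adaptive}
There is a class of $2n$ models in $\mathcal B_K$ with the following property. If $m\le cn/\log n$ and $N\le e^{cn/m}$, then no $(m,N)$-algorithm estimates the $n$ ACEs with $|W|=n-1$ to accuracy $1/2$ on this class.
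\end{theorem}

\begin{corollary}\label{cor:degree}
Let $2\le d\le n$. An $(m,N)$-algorithm that estimates all ACEs to accuracy $1/2$ on the models in $\mathcal B_K$ of maximum degree at most $d$ must have
\[
m\ge \frac{c\,d}{\log(dN)} .
\]
For fixed targets, the same bound holds for the single-treatment ACEs on the models in $\mathcal C_K$ of maximum degree at most $d$.
\end{corollary}

Here the degree refers to the directed graph on the observed variables, as in \citet{elahi}. With $N=n^{O(1)}$, no method can improve their $O(d_{max}\log^3n)$ bound by more than a polylogarithmic factor.

\subsection{A Block Design That Matches the Lower Bounds}

Fix $1\le k\le n$. Split $[n]$ into $\lceil n/k\rceil$ intervals of length at most $k$, called \emph{blocks}, and let $\{n+1\}$ be one further block. For a block $B$, put $S_B=[n]\setminus B$. Number the treatments in each block $0,1,2,\dots$ in causal order. For $1\le l\le\lceil\log_2k\rceil$, let $T_l$ contain the treatments whose number has $l$-th binary digit $0$. Define
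\[
\mathcal T=\{\emptyset,T_1,\dots,T_{\lceil\log_2k\rceil}\},\qquad
\mathcal D_k=\mathcal T\cup\{S_B: B\text{ a block}\}.
\]
The design $\mathcal D_k$ has at most $\lceil n/k\rceil+\lceil\log_2k\rceil+2$ sets. Algorithm~\ref{alg} reuses the values observed under $\mathcal T$ as doses for the sets $S_B$. The two experiments then have the same law before the block $B$, so comparing them on $B$ costs only a factor $e^{O(k)}$.

\begin{algorithm}[h]
\small
\DontPrintSemicolon
\For{each round}{
\For{$W\in\mathcal T$}{
Draw $x\sim Q_W$.\;
\lFor{each block $B$}{draw one sample under $do(X_{S_B}=x_{S_B})$.}
}}
For each pair of models in $\F$, fix an event that attains the total variation distance between their laws of one round.\;
\textbf{return} the ACEs of a model in $\F$ that minimizes the largest difference, over these events, between its probability and the observed frequency.
\caption{Estimate ACEs with the design $\mathcal D_k$, given a finite class $\F$ of candidate models.}\label{alg}
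\end{algorithm}

\begin{theorem}[Upper bounds]\label{th:upper}
Let $\F\subseteq\mathcal C_K$ be finite with $|\F|\ge2$, and let $r\ge1$ and $0<\epsilon\le1/2$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} estimates all ACEs with $|W|\le r$ to accuracy $\epsilon$ on $\F$ from $e^{C(k+r/\epsilon^2)}n^C\log|\F|$ samples.
\item[(b)] If every model in $\F$ has diagonal $\Sigma$, then $e^{Cr/\epsilon^2}n^C\log|\F|$ observational samples suffice for the same task.
\item[(c)] If $\F\subseteq\mathcal B_K$, then an algorithm with targets in $\mathcal D_k$ estimates all $2^n$ ACEs to accuracy $\epsilon$ on $\F$ from $e^{Ck}(n/\epsilon)^C|\F|^3$ samples.
\item[(d)] Two models in $\mathcal C_K$ that have the same $P_{S,s}$ for all $S\in\mathcal D_k$ and all $s$ are equal. In particular, the at most $\lceil\log_2n\rceil+2$ sets of $\mathcal D_n$ identify all ACEs in $\mathcal C_K$.
\end{enumerate}
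\end{theorem}

The last two lines of Algorithm~\ref{alg} are the minimum distance estimate \citep{yatracos,devroye}, and we make no claim about running time. Part (b) shows that confounding is essential to Theorem~\ref{th:fixed}. Part (d) shows that the lower bounds are statistical, and that the condition of \citet{elahi} is no longer necessary within $\mathcal C_K$.

\begin{corollary}[The tradeoff]\label{cor:tight}
Let $2\log_2n+8\le m\le cn/\log n$. In each setting below, let $N^*$ be the least $N$ such that every allowed class $\F$ has an $(m,N)$-algorithm with accuracy $1/2$. Then
\[
N^*=\exp\big(\Theta(n/m)\big).
\]
\begin{enumerate}
\item[(a)] Single-treatment ACEs, fixed targets, and classes $\F\subseteq\mathcal C_K$ with $\log|\F|\le n^2$.
\item[(b)] All ACEs, any of the three kinds of targets, and classes $\F\subseteq\mathcal B_K$ with $|\F|\le n^2$.
\end{enumerate}
In both settings, $\Theta(n/\log n)$ target sets are necessary and sufficient for a polynomial sample size.
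\end{corollary}

On the complete graph, the core design of \citet{elahi} has $n+1$ target sets. In the settings of Corollary~\ref{cor:tight}, this number can be reduced by a factor of order $\log n$ at polynomial sample size, and no further. A polylogarithmic number of target sets requires $\exp(n/\mathrm{polylog}\,n)$ samples.

\section{Conclusion}

In the class $\mathcal C_K$, logarithmically many target sets identify all ACEs. Estimating even the single-treatment ACEs from polynomially many samples takes $\Omega(n/\log n)$ fixed target sets, and a block design attains the optimal exponent between these two extremes. Our lower bounds are worst-case statements about nonlinear models of large degree. We leave two questions open. The first is whether the single-treatment bound holds for adaptive targets, or for random targets within $\mathcal C_K$. The second is whether Theorem~\ref{th:fixed} holds when the largest eigenvalue of $\Sigma$ is bounded, since our construction bounds only the diagonal.

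\appendix
\section{Supplementary Material}

\subsection{Standard Facts}

\textbf{Fact 1} \citep[Theorem II.13]{davidson}. A $p\times q$ matrix of independent standard Gaussians, with $p\ge q$, has smallest singular value below $\sqrt p-\sqrt q-t$ with probability at most $e^{-t^2/2}$. In particular, a $9k\times k$ matrix of independent $\mathcal N(0,1/k)$ entries has smallest singular value at least $1$, except with probability at most $e^{-k/2}$.

\smallskip\noindent\textbf{Fact 2.} Let $G$ be a centered Gaussian vector in $\R^q$. If its covariance is $\preceq vI$, then $\Pr(|G|^2>T)\le2^{q/2}e^{-T/(4v)}$, by Markov's inequality for $e^{|G|^2/(4v)}$. If its covariance is $\succeq I$ and has diagonal at most $K$, then its density at $z$ is at least $(2\pi K)^{-q/2}e^{-|z|^2/2}$, by Hadamard's inequality.

\smallskip\noindent\textbf{Fact 3.} Suppose two joint laws of a pair $(A,B)$ are within $\delta$ in total variation. Then the two conditional laws of $B$ given $A$ are within $2\delta$ on average over the first law of $A$. This follows from the triangle inequality, after exchanging the marginal law of $A$.

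\smallskip\noindent\textbf{Fact 4.} Suppose two models are within $\delta$ in total variation under every allowed pair $(S,s)$. Then the transcripts of an $N$-sample algorithm are within $N\delta$, by coupling one sample at a time.

\subsection{Proof of Theorem~\ref{th:fixed}}

Put $k=\lfloor n/(20000m)\rfloor$ and $\ell=54k$. The assumption $m\le cn/\log n$ gives $k\ge25\log n$ and $cn/m\le k/25$. Hence
\begin{equation}\label{eq:small}
me^{-k}\cdot e^{cn/m}\le e^{-0.9k}\le10^{-4}.
\end{equation}

\subsubsection{Choosing the Pair}

Call $a\in[n-1]$ \emph{good} for $\I$ if both of the following hold.
\begin{enumerate}
\item[(G1)] Every $S\in\I$ with $a+1\notin S$ has $|[a-1]\setminus S|\ge3\ell$.
\item[(G2)] All $S,S'\in\I$ with $a\in S\triangle S'$ have $|(S\triangle S')\cap[a-1]|\ge2\ell$.
\end{enumerate}

\begin{lemma}\label{l:good}
At most $6\ell m\le0.02(n-1)$ elements of $[n-1]$ are not good.
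\end{lemma}
\begin{proof}
If (G1) fails for $S$, then $a+1$ is among the first $3\ell+1$ elements of $[n]\setminus S$. This excludes at most $(3\ell+1)m$ values.

For (G2), consider the complete graph on $\I$. Give the edge $\{S,S'\}$ a weight equal to the $2\ell$-th smallest element of $S\triangle S'$, or $n+1$ if there is no such element. The pair violates (G2) at $a$ exactly when $a\in S\triangle S'$ and its weight is at least $a$. Take a spanning tree of maximum weight, and suppose that $\{S,S'\}$ violates (G2) at $a$. Every edge on the tree path from $S$ to $S'$ has weight at least that of $\{S,S'\}$, and hence at least $a$. Membership of $a$ changes along some edge of this path, so that tree edge also violates (G2) at $a$. Each tree edge does so for at most $2\ell$ values of $a$. This excludes at most $2\ell m$ further values.
\end{proof}

For a good $a$, put $b=a+1$ and
\[
\Iset=\{S\in\I:a\in S,\ b\notin S\},\qquad \Ifree=\{S\in\I:a\notin S,\ b\notin S\}.
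\]
Note that $\emptyset\in\Ifree$.

\begin{lemma}\label{l:cases}
Let $S\in\Iset$ and $S'\in\Ifree$. These two sets can be named $S_1,S_2$, in some order, so that the following holds with $O_t=[a-1]\setminus S_t$. There are sets $A$ and $B\subseteq O_1\setminus O_2$, each of size $\ell$, such that either
\begin{enumerate}
\item[(i)] $A\subseteq O_1\cap O_2$, or
\item[(ii)] $A\subseteq O_2$ and $\max A<\min B$.
\end{enumerate}
If $S'=\emptyset$, we can take case (i) with $S_1=\emptyset$.
\end{lemma}
\begin{proof}
Under either naming, $|O_1|,|O_2|\ge3\ell$ and $|O_1\triangle O_2|\ge2\ell$. If $|O_1\cap O_2|\ge\ell$, choose the naming with $|O_1\setminus O_2|\ge\ell$, which gives (i). This applies when $S'=\emptyset$, and it then forces $S_1=\emptyset$.

Otherwise, both differences have more than $2\ell$ elements. Choose the naming so that the $\ell$-th element of $O_2\setminus O_1$ precedes the $\ell$-th element of $O_1\setminus O_2$. Let $A$ be the first $\ell$ elements of $O_2\setminus O_1$ and $B$ the last $\ell$ elements of $O_1\setminus O_2$. This gives (ii).
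\end{proof}

Fix one such choice for each pair, using case (i) when $S'=\emptyset$.

\subsubsection{The Treatments Before the Pair}

Choose $a$ uniformly from $[n-1]$. Independently assign to each $j<a$ a uniformly random type: \emph{source}, \emph{echo} or \emph{proxy}. Independently of the types, draw vectors $v_j\in\R^k$ and numbers $\omega_{jl}$, for $l<j<a$, with independent $\mathcal N(0,1/k)$ entries. We call these choices the \emph{background}. Once drawn, they are fixed parameters of the model.

Let $\rho\ge16$ be a parameter and $R=R_0\sqrt\rho$, where $R_0$ is an absolute constant chosen below. Let $H\sim\mathcal N(0,I_k)$ and $G_0,Z_1,\dots,Z_{n+1}\sim\mathcal N(0,1)$ be independent latent variables. For $j<a$, the structural equations are
\begin{equation}\label{eq:back}
X_j:=\begin{cases}
Z_j&\text{if $j$ is a source},\\
R\cos\big(\sum_{l<j,\ l\text{ a source}}\omega_{jl}X_l\big)+Z_j&\text{if $j$ is an echo},\\
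R\,v_j^{\top}H+Z_j&\text{if $j$ is a proxy}.
\end{cases}
\end{equation}
For a proxy, $f_j=0$ and the whole right side is the noise $U_j$.

For each pair in Lemma~\ref{l:cases}, we define a statistic $\Phi:\R^{a-1}\to\R^k$.
\begin{itemize}
\item In case (i), let $A'$ and $B'$ be the first $9k$ proxies of $A$ and of $B$. Let $V_{A'},V_{B'}$ be the $9k\times k$ matrices with rows $v_j^\top$, and let $V^+$ denote the pseudoinverse. Put $\Phi(x)=V_{A'}^+x_{A'}-V_{B'}^+x_{B'}$.
\item In case (ii), let $A'$ be the first $9k$ sources of $A$ and $B'$ the first $k$ echoes of $B$. Let $\Omega=(\omega_{jl})_{j\in B',l\in A'}$. Put $\Phi(x)=(x_j-f_j(x))_{j\in B'}$.
\end{itemize}
The background \emph{fits} $\I$ if $a$ is good, all $|v_j|\le2$, all these sets $A',B'$ exist, and all these matrices $V_{A'},V_{B'},\Omega^\top$ have smallest singular value at least $1$.

\begin{lemma}\label{l:fit}
For each design with at most $m$ sets, the background fits it with probability at least $0.97$.
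\end{lemma}
\begin{proof}
By Lemma~\ref{l:good}, $a$ is good with probability at least $0.98$. Fix a good $a$. By the Chernoff bound, a given set of size $54k$ has fewer than $9k$ elements of a given type with probability at most $e^{-2k}$. Given the types, each matrix fails with probability at most $e^{-k/2}$, by Fact 1. Gaussian concentration gives $\Pr(|v_j|>2)\le e^{-k/2}$. These probabilities add up to at most $(4m^2+n)e^{-k/2}<0.01$.
\end{proof}

\begin{lemma}\label{l:stat}
There is an absolute constant $R_0$ such that, if the background fits $\I$, then for every pair and all doses $s_1,s_2$,
\[
P_{S_1,s_1}\big(|\Phi|^2>\rho k\big)\le e^{-\rho k/16}\le e^{-k},\qquad
P_{S_2,s_2}\big(|\Phi|^2\le2\rho k\big)\le e^{-k}.
\]
\end{lemma}
\begin{proof}
Under $S_1$ in case (i), both $A'$ and $B'$ are free. The terms in $H$ cancel, leaving $\Phi=V_{A'}^+Z_{A'}-V_{B'}^+Z_{B'}$. Under $S_1$ in case (ii), $B'$ is free and $\Phi=Z_{B'}$. In both cases, $\Phi$ is a centered Gaussian vector with covariance $\preceq2I$. Fact 2 gives the bound $2^{k/2}e^{-\rho k/8}\le e^{-\rho k/16}$.

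Under $S_2$, the set $A'$ is free and $x_{B'}$ is constant. In case (i),
\[
\Phi=RH+V_{A'}^+Z_{A'}-V_{B'}^+x_{B'},
\]
and we condition on $Z_{A'}$. In case (ii), the vector of cosine arguments for $B'$ is $\Omega Z_{A'}$ plus a function of the other sources. Those sources are independent of $Z_{A'}$, whether they are set or free. Since $\Omega\Omega^\top\succeq I$, this vector has the law of a standard Gaussian vector plus an independent vector, and we condition on the latter.

In both cases, the coordinates of $\Phi/\sqrt\rho$ are conditionally independent and have the form $\alpha\pm R_0\chi$. Here $\chi$ is $G$ or $\cos(G+\beta)$, with $G\sim\mathcal N(0,1)$ and constants $\alpha,\beta$. Such a $\chi$ lies in any interval of length $h\le1$ with probability $O(\sqrt h)$, uniformly in $\beta$. Indeed, $G+\beta$ modulo $2\pi$ has density at most $1$, and the preimage of the interval under the cosine has measure $O(\sqrt h)$ in one period. We can therefore choose $R_0$ so that $\E e^{-(\alpha\pm R_0\chi)^2}\le e^{-3}$ for all $\alpha,\beta$. Markov's inequality then gives
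\[
\Pr(|\Phi|^2\le2\rho k)\le e^{2k}\,\E e^{-|\Phi|^2/\rho}\le e^{-k}.\qedhere
\]
\end{proof}

Let $\psi(t)$ equal $1$ for $t\le1$, equal $0$ for $t\ge2$, and be linear in between. For $S\in\Iset$ and $S'\in\Ifree$, put $\kappa_{S,S'}=\psi(|\Phi|^2/(\rho k))$ if $S=S_1$, and $\kappa_{S,S'}=1-\psi(|\Phi|^2/(\rho k))$ if $S=S_2$. By Lemma~\ref{l:stat}, this function equals $1$ under $S$ and $0$ under $S'$, each except with probability at most $e^{-k}$. Define the \emph{switch}
\[
\gamma_\I(x_1,\dots,x_{a-1})=\max_{S\in\Iset}\ \min_{S'\in\Ifree}\kappa_{S,S'}(x),
\]
with $\gamma_\I=0$ if $\Iset$ is empty. It is continuous and takes values in $[0,1]$. A union bound gives, for all doses,
\begin{equation}\label{eq:switch}
P_{S,s}(\gamma_\I\ne1)\le me^{-k}\quad(S\in\Iset),\qquad
P_{S,s}(\gamma_\I\ne0)\le me^{-k}\quad(S\in\Ifree).
\end{equation}

\subsubsection{The Two Models}

For $\sigma=\pm1$, let $U_a=G_0+Z_a$ and $U_b=-\sigma G_0+Z_b$. Complete \eqref{eq:back} by
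\begin{equation}\label{eq:pair}
\begin{gathered}
X_a:=U_a,\qquad X_b:=\tfrac\sigma2(1-\gamma_\I)X_a+q(X_1,\dots,X_a)+U_b,\\
X_j:=Z_j\quad(b<j\le n),\qquad Y:=10\sin X_b+Z_{n+1}.
\end{gathered}
\end{equation}
Here $q$ is any continuous function that does not depend on $\sigma$. It is needed only for Theorem~\ref{th:random}.

\begin{lemma}\label{l:close}
If the background fits $\I$, the two models \eqref{eq:pair} satisfy $\TV(P^+_{S,s},P^-_{S,s})\le me^{-k}$ for all $S\in\I$ and all $s$.
\end{lemma}
\begin{proof}
The vector $X_{<a}$ has the same law in both models and is independent of $(U_a,U_b)$. The variables after $b$ have the same conditional law given $X_{\le b}$. It remains to compare the conditional laws of $(X_a,X_b)$ given $X_{<a}$.

If $b\in S$, these laws are equal. If $S\in\Iset$ and $\gamma_\I=1$, then $X_a$ is constant and $X_b-q=U_b\sim\mathcal N(0,2)$ for both signs. If $S\in\Ifree$ and $\gamma_\I=0$, then $(X_a,X_b-q)=(U_a,U_b+\sigma U_a/2)$. This is a centered Gaussian vector with covariance $\mathrm{diag}(2,3/2)$ for both signs. The claim follows from \eqref{eq:switch}.
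\end{proof}

To finish the proof of Theorem~\ref{th:fixed}, take a background that fits $\I$, with $\rho=16$ and $q=0$. The noise vector is $Z$ plus an independent Gaussian vector, so $\Sigma\succeq I$. Its variances are at most $4R^2+2$. All mechanisms other than $f_b$ are bounded by $\max(R,10)$, and $f_b^2\le X_a^2/4$. Hence both models are in $\mathcal C_K$.

Under $do(X_a=w)$, the vector $X_{<a}$ has its observational law. By \eqref{eq:switch}, $X_b=\sigma w/2+U_b$ except with probability at most $me^{-k}$. Since $\E\sin(t+U_b)=e^{-1}\sin t$, we get
\begin{equation}\label{eq:ace}
|\mu^\sigma_{\{a\}}(w)-\sigma\theta(w)|\le20me^{-k}\le0.01\quad\text{for all }w.
\end{equation}
By \eqref{eq:theta}, the two ACEs are more than $1.7$ apart, so an estimate with error at most $1/2$ determines $\sigma$. The total variation bound follows from Lemma~\ref{l:close} and \eqref{eq:small}. By Fact 4 and \eqref{eq:small}, transcripts with $N\le e^{cn/m}$ are within $10^{-4}$. No algorithm can therefore find $\sigma$ with probability $3/4$ in both models. \qed

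\subsection{Proof of Theorem~\ref{th:random}}

Use the same $k$, now with $\rho=304\log n$. By Lemma~\ref{l:fit} and averaging, some fixed background fits the algorithm's random design with probability at least $0.97$. Let $\mathfrak J$ be the finite collection of designs with at most $m$ sets that this background fits. For $\xi\in\R^{\mathfrak J}$, define $\M_{\sigma,\xi}$ by \eqref{eq:back} and \eqref{eq:pair}, with the equation for $X_b$ replaced by
\[
X_b:=\frac12\Big(\sigma+\sum_{\mathcal J\in\mathfrak J}\xi_{\mathcal J}\gamma_{\mathcal J}\Big)X_a+U_b .
\]

\textbf{All switches vanish on typical observations.} There are at most $n^{18k}$ distinct statistics of case (i), since each is determined by $(A',B')$. Under the observational law, each is a centered Gaussian vector with covariance $\preceq2I$. It therefore has $|\Phi|^2>\rho k$ with probability at most $e^{-\rho k/16}=n^{-19k}$. Except with probability at most $n^{-k}\le e^{-k}$, all these statistics have $|\Phi|^2\le\rho k$. On this event, every $\kappa_{S,\emptyset}$ is $0$ by the last sentence of Lemma~\ref{l:cases}, so every $\gamma_{\mathcal J}$ is $0$.

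It follows that \eqref{eq:ace} holds for every $\xi$. Since $R^2=O(\log n)$, every $\M_{\sigma,\xi}$ also has the properties listed in the theorem. Let $\hat\sigma$ be a sign that minimizes $\|\hat\mu_{\{a\}}-\hat\sigma\theta\|$. If the algorithm has error at most $1/2$, then $\hat\sigma=\sigma$.

\textbf{The sign stays hidden.} Draw $\sigma$ uniformly, and draw the $\xi_{\mathcal J}$ independently and uniformly from $[-20,20]$. Condition on the algorithm's design being some $\I\in\mathfrak J$. Replace $\xi_\I$ by $\zeta-\sigma$, where $\zeta$ is uniform on $[-20,20]$ and independent of everything else. This changes the law of $(\sigma,\xi)$ by $1/40$ in total variation. The model now has the form \eqref{eq:pair}, with
\[
q=\frac12\Big(\zeta\gamma_\I+\sum_{\mathcal J\ne\I}\xi_{\mathcal J}\gamma_{\mathcal J}\Big)x_a ,
\]
and $q$ is independent of $\sigma$. Given $q$, Lemma~\ref{l:close}, Fact 4 and \eqref{eq:small} show that $\Pr(\hat\sigma=\sigma)\le1/2+10^{-4}$. Under the original prior, the success probability is thus at most $0.03+1/40+1/2+10^{-4}<3/4$. It is below $3/4$ for some fixed $(\sigma,\xi)$. \qed

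\subsection{Proof of Theorem~\ref{th:adaptive} and Corollary~\ref{cor:degree}}

Let $\mathrm{clip}(t)=\max(-1,\min(1,t))$. The reference model $\M_0$ has $\Sigma=I$, $f_j=4$ for $j\le n$, and $f_{n+1}(x)=\mathrm{clip}(\max_{j\le n}x_j-4)$. For $i\in[n]$ and $\sigma=\pm1$, the model $\M_{i,\sigma}$ differs from it only in
\[
f_i(x)=4+\sigma\min_{j<i}\psi(x_j),
\]
where an empty minimum is $1$. These $2n$ models lie in $\mathcal B_K$. Let $W=[n]\setminus\{i\}$, with doses in $[-1,1]$. Then $X_i=4+\sigma+U_i$, and so $\mu_W=\sigma\,\E\,\mathrm{clip}(1+U_i)$. The expectation is at least $1-1/\sqrt{2\pi}>0.6$. An estimate of $\mu_W$ with error at most $1/2$ therefore determines $\sigma$.

Run the algorithm on $\M_0$. Call $i$ \emph{exposed} if, in some sample, $i$ is free and $X_j<2$ for all $j<i$. Put $k=\lfloor n/(10m)\rfloor$. In each sample, the free treatments are independent, and each is below $2$ with probability less than $e^{-3}$. Except with probability at most $Ne^{-3k}\le0.1$, no sample with at least $k$ free treatments has its first $k$ all below $2$. In that case, every exposed $i$ is among the first $k$ free treatments of a target set that was used. At most $mk\le n/10$ indices are then exposed.

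Draw $(i,\sigma)$ uniformly, and run the algorithm on $\M_{i,\sigma}$ with the same noise and internal randomness. The two runs coincide unless $i$ is exposed in the run on $\M_0$, which has probability at most $0.2$. The run on $\M_0$ is independent of $(i,\sigma)$. The success probability is therefore at most $1/2+0.2<3/4$. This proves Theorem~\ref{th:adaptive}.

For Corollary~\ref{cor:degree}, take the models of Theorem~\ref{th:adaptive} or Theorem~\ref{th:fixed} with $d$ treatments, and add $n-d$ isolated treatments with independent standard Gaussian noise. The maximum degree is at most $d$. An algorithm for the larger models gives one for the smaller models, by intersecting its target sets with $[d]$ and simulating the other treatments. Hence either $m>cd/\log d$ or $N>e^{cd/m}$, and each implies the bound. \qed

\subsection{Proof of Theorem~\ref{th:upper} and Corollary~\ref{cor:tight}}

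Let $\M=(f,\Sigma)$ and $\M'=(f',\Sigma')$ lie in $\mathcal C_K$. Primes refer to $\M'$. Write
\[
u(x)=x-f(x),\qquad g(x)=f(x)-f'(x)=u'(x)-u(x),\qquad \cut{t}=\min(1,|t|).
\]
The function $\cut{\cdot}$ is subadditive. For any index set $J$, with the other coordinates fixed, the map $x_J\mapsto u_J(x)$ is a composition of shears and preserves Lebesgue measure. If $O$ is the set of free indices, including $n+1$, then $X_O$ has density $\varphi_O(u_O(x))$, where $\varphi_O$ is the density of $U_O$.

\subsubsection{Close Distributions Leave Only a Linear Ambiguity}

\begin{lemma}\label{l:linear}
For every target set $S$ and every free $i$, there is a vector $\lambda^{S,i}$, supported on the free indices $j<i$ and not depending on $s$, such that
\begin{equation}\label{eq:linear}
\E_{P_{S,s}}\cut{g_i-\lambda^{S,i}\cdot u}\le Cn\,\TV(P_{S,s},P'_{S,s})\quad\text{for all }s.
\end{equation}
With $\Lambda=\max_i|\lambda^{\emptyset,i}|$, we also have
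\begin{equation}\label{eq:cov}
\|\Sigma-\Sigma'\|_F\le n^C\big(\Lambda+\Lambda^2+\TV(Q_\emptyset,Q'_\emptyset)\big).
\end{equation}
If $\Sigma$ and $\Sigma'$ are diagonal, then $\Lambda=0$.
\end{lemma}
\begin{proof}
Write $\Sigma_{OO}=\Gamma D\Gamma^\top$, with $\Gamma$ unit lower triangular and $D$ diagonal. The diagonal entries of $D$ are conditional variances, so they lie in $[1,K]$. Hence all entries of $\Gamma$ are at most $\sqrt K$ in absolute value. Put $z(x)=\Gamma^{-1}u_O(x)$. Under $P_{S,s}$, the law of a free $X_j$ given the earlier variables is Gaussian, with variance $D_{jj}$ and mean $x_j-z_j(x)$. This mean is a function of the earlier variables only. Define $\Gamma',D',z'$ in the same way.

Two univariate Gaussians with means $\alpha,\alpha'$ and variances $v,v'\in[1,K]$ satisfy
\[
\cut{\alpha-\alpha'}+|v-v'|\le C\,\TV\big(\mathcal N(\alpha,v),\mathcal N(\alpha',v')\big).
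\]
For the means, compare the masses of $(-\infty,\alpha]$. For the variances, if $v\le v'$, compare the masses of $[\alpha-1,\alpha+1]$. Fact 3 now gives
\begin{equation}\label{eq:innov}
\E_{P_{S,s}}\cut{z'_j-z_j}+|D_{jj}-D'_{jj}|\le C\,\TV(P_{S,s},P'_{S,s}).
\end{equation}
Put $L=\Gamma'\Gamma^{-1}$, and let $\lambda^{S,i}$ be row $i$ of the strictly lower triangular matrix $L-I$, padded with zeros. Then $g_O-(L-I)u_O=\Gamma'(z'-z)$, and \eqref{eq:linear} follows from \eqref{eq:innov}. For $S=\emptyset$, the identity
\[
\Sigma'-\Sigma=\Gamma'(D'-D)\Gamma'^\top+L\Sigma L^\top-\Sigma
\]
gives \eqref{eq:cov}. Diagonal covariances give $L=I$.
\end{proof}

\subsubsection{The Block Design Removes the Ambiguity}

Say that $\M'$ is \emph{$\delta$-close} to $\M$ if, for every $W\in\mathcal T$ and every block $B$,
\begin{equation}\label{eq:hyp}
\TV(Q_W,Q'_W)\le\delta,\qquad \E_{x\sim Q_W}\TV\big(P_{S_B,x_{S_B}},P'_{S_B,x_{S_B}}\big)\le2\delta .
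\end{equation}

Fix $i\le n+1$, and let $B$ be its block. Put $J=\{j\in B:j<i\}$ and $p=\{j:j<\min B\}$. Abbreviate $\lambda^i=\lambda^{S_B,i}$, which is supported on $J$.

\begin{lemma}\label{l:transfer}
Let $W\subseteq[n]$ be any set for which the second inequality in \eqref{eq:hyp} holds. For every $T>0$,
\[
\E_{Q_W}\big[\mathbf 1\{|u_J|^2\le T\}\,\cut{g_i-\lambda^i\cdot u}\big]\le Cn\,(2\pi K)^{k/2}e^{T/2}\,\delta .
\]
\end{lemma}
\begin{proof}
The integrand depends only on $(x_p,x_J)$. Average \eqref{eq:linear} for $S_B$ over doses drawn from $Q_W$. This gives
\[
\E_{x_p\sim Q_W}\int\cut{g_i-\lambda^i\cdot u}\,\varphi_J(u_J)\,dx_J\le Cn\delta .
\]
Under $Q_W$, each variable given the earlier ones is either uniform on $[-1,1]$ or Gaussian with variance at least $1$. Hence the conditional density of $X_J$ given $X_p$ is at most $1$. On $\{|u_J|^2\le T\}$, Fact 2 gives $1\le(2\pi K)^{k/2}e^{T/2}\varphi_J(u_J)$. The claim follows. When $J$ is empty, the integral is read as evaluation at $x_p$.
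\end{proof}

\begin{lemma}\label{l:lambda}
There is a constant $C_1$ such that, if $\M'$ is $\delta$-close to $\M$ and $\eta:=n^{C_1}e^{C_1k}\delta\le1$, then $|\lambda^i|\le\eta$ for all $i$, and $\Lambda\le\eta$.
\end{lemma}
\begin{proof}
We may assume $\delta>0$. Let $W\in\mathcal T$ with $i\notin W$. Under $Q_W$, each $u_j$ equals either $U_j$ or $w_j-f_j$, so $\E u_j^2\le4K$. The event $E=\{|u_J|^2\le8Kk\}$ therefore has probability at least $1/2$.

Put $\nu=\lambda^{W,i}-\lambda^i$. Averaging \eqref{eq:linear} over the uniform dose gives $\E_{Q_W}\cut{g_i-\lambda^{W,i}\cdot u}\le Cn\delta$. Together with Lemma~\ref{l:transfer}, this yields
\[
\E_{Q_W}[\mathbf 1_E\cut{\nu\cdot u}]\le\eta_1:=ne^{Ck}\delta .
\]
If $C_1$ is large, then $4\eta_1\le1$, and Markov's inequality gives
\begin{equation}\label{eq:slab}
Q_W\big(E\cap\{|\nu\cdot u|\le4\eta_1\}\big)\ge1/4 .
\end{equation}

Condition on $X_p$. Then $u_J$ has density at most $1$, and $\nu\cdot u$ equals $\nu_J\cdot u_J$ plus a constant. If $\nu_J\ne0$, the event in \eqref{eq:slab} confines $u_J$ to a slab of width $8\eta_1/|\nu_J|$ inside a ball of radius $\sqrt{8Kk}$. A ball of this radius in dimension at most $k$ has volume at most $(2\pi)^{k/2}e^{4Kk}$, by comparison with the standard Gaussian density. Applying this to the cross-sections of the slab, we get
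\[
|\nu_J|\le32(2\pi)^{k/2}e^{4Kk}\eta_1 .
\]

Now let $j\in J$. Its number in the block is smaller than that of $i$, so some binary digit is $0$ for $j$ and $1$ for $i$. The corresponding $W=T_l$ contains $j$ but not $i$. For this $W$ we have $\lambda_j^{W,i}=0$, and so $|\lambda_j^i|=|\nu_j|\le e^{Ck}\eta_1$. This bounds $|\lambda^i|$.

Finally, take $W=\emptyset$. Then $\nu\cdot u$ is Gaussian with variance at least $|\nu|^2$, so \eqref{eq:slab} gives $|\nu|\le13\eta_1$. This bounds $|\lambda^{\emptyset,i}|\le|\lambda^i|+|\nu|$.
\end{proof}

\subsubsection{From Mechanisms to ACEs}

\begin{lemma}\label{l:ace}
Let $\tau=\epsilon^2/(80K)$ and $F=\{|g|>\tau/n\}$. If $Q_W(F)\le2\tau$ and $\|\Sigma-\Sigma'\|_F\le2\tau$, then $\|\mu_W-\mu'_W\|\le\epsilon$.
\end{lemma}
\begin{proof}
Let $\tilde Q_W$ be the law under the model $(f',\Sigma)$, and let $O$ be the set of free indices. Its density relative to $Q_W$ is $e^{-h}$, where
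\[
h=g_O^\top\Sigma_{OO}^{-1}u_O+\tfrac12g_O^\top\Sigma_{OO}^{-1}g_O .
\]
Since $\Sigma\succeq I$, we have $\E_{Q_W}|\Sigma_{OO}^{-1}u_O|\le\sqrt{n+1}\le n$. Therefore
\[
\TV(Q_W,\tilde Q_W)=\E_{Q_W}(1-e^{-h})_+\le Q_W(F)+\E_{Q_W}[\mathbf 1_{F^c}|h|]\le4\tau .
\]
The symmetrized Kullback--Leibler divergence between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ is
\[
\tfrac12\|\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}\|_F^2\le2\tau^2 .
\]
The laws $\tilde Q_W$ and $Q'_W$ use the same mechanisms, so Pinsker's inequality gives $\TV(\tilde Q_W,Q'_W)\le\tau$. Hence $\TV(Q_W,Q'_W)\le5\tau$. Both $\M$ and $\M'$ have $\E Y^2\le4K$, and the Cauchy--Schwarz inequality gives
\[
\|\mu_W-\mu'_W\|\le\int|y|\,d|Q_W-Q'_W|\le\sqrt{8K\cdot10\tau}=\epsilon.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:overlap}
If $|W|\le r$, then every event $A$ satisfies $Q_W(A)\le\tau+(2\pi K)^{r/2}e^{5Kr/\tau}Q_\emptyset(A)$.
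\end{lemma}
\begin{proof}
The density of $Q_W$ relative to $Q_\emptyset$ is at most the reciprocal of the conditional density of $U_W$ at $u_W$ given $U_O=u_O$. The conditional covariance is $\succeq I$ and has diagonal at most $K$. By Fact 2, the density ratio is at most $(2\pi K)^{r/2}e^{|t|^2/2}$, where $t=u_W-\E[U_W\mid U_O=u_O]$. Under $Q_W$, the vector $u_O$ has the law of $U_O$, so $\E|t|^2\le2(4K+K)r$. Thus $|t|^2\le10Kr/\tau$ except with probability at most $\tau$.
\end{proof}

\subsubsection{Completing the Proofs}

If $\TV(Q_\emptyset,Q'_\emptyset)\le\delta$, then \eqref{eq:linear} for $S=\emptyset$ and Markov's inequality give
\begin{equation}\label{eq:obs}
\sum_i\E_{Q_\emptyset}\cut{g_i}\le n^C(\delta+\Lambda),\qquad Q_\emptyset(F)\le n^C(\delta+\Lambda)/\tau .
\end{equation}

\textbf{Part (a).} Put $\delta=e^{-C_2(k+r/\epsilon^2)}n^{-C_2}$, with $C_2$ a large constant. Suppose that $\M'$ is $\delta$-close to $\M$. Lemma~\ref{l:lambda} bounds $\Lambda$. Then \eqref{eq:cov}, \eqref{eq:obs} and Lemma~\ref{l:overlap} verify the hypotheses of Lemma~\ref{l:ace} for every $W$ with $|W|\le r$. It therefore suffices to show that the selected model is $\delta$-close to the true model $\M$.

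Run $C\delta^{-2}\log|\F|$ rounds. The rounds are independent and identically distributed, and each uses $O(n^2)$ samples. By Hoeffding's inequality, with probability at least $3/4$ the frequencies of all the fixed events, of which there are at most $|\F|^2$, are within $\delta/2$ of their true probabilities. The selected model $\M'$ then also matches all these frequencies to within $\delta/2$. The event fixed for the pair $\{\M,\M'\}$ shows that their laws of one round are within $\delta$ in total variation. Taking marginals and using Fact 3 gives \eqref{eq:hyp}.

\textbf{Part (b).} Here $\Lambda=0$ by Lemma~\ref{l:linear}, so Lemma~\ref{l:lambda} is not needed. Repeat the proof of (a) with $\delta=e^{-C_2r/\epsilon^2}n^{-C_2}$ and rounds that consist of one observational sample.

\textbf{Part (c).} Let $\M,\M'\in\mathcal B_K$, and put $\delta=e^{-C_3k}(\epsilon/n)^{C_3}$, with $C_3$ a large constant. Suppose that $\TV(P_{S,s},P'_{S,s})\le\delta$ for all $S\in\mathcal D_k$ and all $s$. Then Lemma~\ref{l:lambda} applies, and Lemma~\ref{l:transfer} applies to every $W\subseteq[n]$.

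Under $Q_W$, we have $|u_J|^2\le4Kk+|U_J|^2$. By Fact 2, there is a $T=C(k+\log(n/\epsilon))$ such that $Q_W(|u_J|^2>T)\le\tau/(n+1)$ for every $i$. On $\{|u_J|^2\le T\}$, we have $|\lambda^i\cdot u|\le\eta\sqrt T$. Hence
\[
Q_W(F)\le\tau+\frac{n(n+1)}{\tau}\Big(Cn(2\pi K)^{k/2}e^{T/2}\delta+\eta\sqrt T\Big)\le2\tau .
\]
By \eqref{eq:cov} and Lemma~\ref{l:ace}, all ACEs of the two models are within $\epsilon$.

Thus, for each pair of candidates with some ACEs more than $\epsilon$ apart, there are $S\in\mathcal D_k$ and $s$ under which their laws are more than $\delta$ apart. Test each such pair with $C\delta^{-2}\log|\F|$ samples from that intervention, and output a candidate that loses no test. With probability at least $3/4$, the true model wins all its tests. In that case an output exists, and all its ACEs are within $\epsilon$ of the truth.

\textbf{Part (d).} The models are $\delta$-close for every $\delta>0$, so $\Lambda=0$ by Lemma~\ref{l:lambda}. Then \eqref{eq:cov} gives $\Sigma=\Sigma'$, and \eqref{eq:obs} gives $g=0$ almost surely under $Q_\emptyset$. This law has a positive density and $g$ is continuous, so $f=f'$. For $k=n$, the sets $S_B$ are $\emptyset$ and $[n]$, which gives the stated count. This completes the proof of Theorem~\ref{th:upper}. \qed

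\medskip
\textbf{Corollary~\ref{cor:tight}.} For the upper bounds, take $k=\lceil2n/m\rceil$. Then $|\mathcal D_k|\le m/2+\log_2n+4\le m$. Since $\log n\le cn/m$, parts (a) and (c) of Theorem~\ref{th:upper} use $e^{O(n/m)}$ samples.

For the lower bound in (a), let $\F$ contain the two models of Theorem~\ref{th:fixed} for every design with at most $m$ sets. Then $|\F|\le2\cdot2^{n(m-1)}\le e^{n^2}$, and every fixed design needs more than $e^{cn/m}$ samples on $\F$. The lower bound in (b) is Theorem~\ref{th:adaptive}.

Both lower bounds hold for all $m\le cn/\log n$, so $N=n^{O(1)}$ forces $m=\Omega(n/\log n)$. Conversely, $k=\lceil\log n\rceil$ gives $O(n/\log n)$ target sets and $n^{O(1)}$ samples. \qed

\end{document}
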